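# Solving DC Complementarity Problems with $P_0$ Linearizations in Polynomially Many Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study complementarity problems on the unit box of $\mathbb R^n$ whose map is a known affine combination of $x$ and of $m$ Lipschitz convex functions. These functions are accessible only through their values. We assume that linearizing them, each at its own point, always produces a $P_0$ matrix. For normalized data, we prove that $O(m^2n^2\log(2/\epsilon))$ evaluations suffice to find an $\epsilon$-solution. The bound contains no condition number and requires neither monotonicity, smoothness nor strict complementarity. For a concave problem it is $O(n^4\log(2/\epsilon))$. It follows from a general theorem on fixed-point problems with convex terms and well-posed linearizations. The bound counts evaluations only: we show the remaining work to be polynomial only with randomization and an oracle for the general linear complementarity problem.

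**Keywords:** complementarity problem - difference of convex - oracle complexity - $P_0$ matrix

**AMS Subject Classification:** 90C33 – 90C60 – 90C26 – 65K15

## 1 Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the non-linear complementarity problem (NCP) asks for a vector $x$ such that
$$x\ge0,\quad F(x)\ge0,\quad x^TF(x)=0. \tag{1}$$
For affine $F$ this is the linear complementarity problem (LCP). We work on a box, and call $x\in[0,1]^n$ an *$\epsilon$-solution* if, for all $i$,
$$x_i>0\Rightarrow F_i(x)\le\epsilon,\qquad x_i<1\Rightarrow F_i(x)\ge-\epsilon. \tag{2}$$
The *box problem* is (2) with $\epsilon=0$. Every solution of (1) that lies in the box solves it. Conversely, if each $F_i$ is non-negative on the face $x_i=1$, then (2) gives $\|\min(x,F(x))\|_\infty\le\epsilon$.

Migot, Abdallah and Haddou [18] proposed to exploit convexity of the components of $F$, using a sub-additive merit function and the difference of convex (DC) algorithm. For a smooth concave P-function, their convergence theorem states that strictly complementary limit points solve (1). It gives no rate. For a general $F$ with a known DC decomposition, they present their algorithm as a heuristic. Their work raises a basic question. Can DC structure give the guarantee that convexity gives in minimization, namely a number of evaluations polynomial in the dimension and in $\log(1/\epsilon)$?

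Without structure there is no such guarantee [14]. Monotone problems can be treated by the ellipsoid method [17]. Beyond monotonicity, interior point bounds depend polynomially on the handicap [16] or on a rescaled handicap [11], and their non-linear versions need smoothness conditions [15]. The handicap can be exponentially large. For the vertical P-matrix LCP [10], Clarkson's algorithm [9] applies [12], and there is a reduction to the ordinary P-matrix LCP [5]. Both require the list of all affine pieces. The closest result is due to Chen, Li and Yannakakis [7], who find fixed points of $\ell_\infty$ contractions with polynomially many evaluations; see [13] for $\ell_p$ norms. There the norm tells the algorithm in advance which regions an evaluation excludes. Order structure alone is not enough: Tarski fixed points need superpolynomially many evaluations [6].

We consider maps
$$F(x)=Mx+q+Bg(x), \tag{3}$$
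where $M$, $q$, $B$ are known and $g_1,\dots,g_m$ are unknown convex functions. The entries of $B$ may have either sign, so (3) covers concave maps and DC maps. A *linearization* of $F$ is a matrix $M+BA$, where row $j$ of $A$ is a subgradient of $g_j$ at some point. The points may differ from one term to another.

Our main result, Theorem 4.1, states that **if all linearizations are $P_0$ matrices and the data are normalized, then $O(m^2n^2\log(2/\epsilon))$ evaluations of $g$ give an $\epsilon$-solution.** The algorithm uses no subgradient and knows nothing about the linearizations except a norm bound. To our knowledge, no polynomial bound was known even for concave $F$ with P-matrix linearizations. The result extends to compositions of convex functions. It also shows that a vertical P-matrix LCP with integer data is solved exactly by a number of evaluations independent of the number of pieces.

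There are two restrictions. First, as in [7], we count evaluations and not arithmetic operations. A polynomial-time algorithm for our class would solve the P-matrix LCP in polynomial time, which is an open problem [1]. Second, our hypothesis and that of [18] are not comparable. Ours allows non-smooth maps and singular Jacobians, but it involves several points at once.

The method combines earlier ideas. It prunes a finite list of candidates, as the halving method of learning theory does [2]. It selects evaluation points by Brouwer's theorem, as in [7]. These points are simultaneous quantiles, like the cuts of [3], and the level $1/(m+1)$ is inspired by Clarkson's argument [9]. The new step is to search for the *tangent planes of the convex terms at a solution*. These are described by few bits, although the terms themselves may be arbitrarily complicated.

Section 2 presents the method, and Section 3 applies it to fixed-point problems with convex terms. Section 4 treats complementarity problems. Section 5 deals with the work between evaluations, and Section 6 examines the hypothesis.

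## 2 A Quantile Method for Fixed-Point Problems

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, $\Pi_C$ for the projection on a box $C$, and $\mathbf e$ for the vector of ones. Inequalities between vectors are componentwise.

Let $X\subset[-1,1]^n$ be non-empty, compact and convex, and let $Y=[-1,1]^m$ with $m\ge1$. Given a known continuous map $T:X\times Y\to X$ and an unknown map $g:X\to Y$, we want to solve
$$x=T(x,g(x)). \tag{4}$$
Set
$$\Gamma:=\{(x,y)\in X\times Y\mid x=T(x,y)\}.$$
An evaluation at $x$ returns a vector $v\in Y$, which is $g(x)$ or an approximation of it.

**Algorithm 1.** The input is a tolerance $\tau\geq 0$ and a finite non-empty list $\mathcal H_0$ of continuous maps $X\to Y$. Set $\mathcal H:=\mathcal H_0$ and repeat the following steps while $\mathcal H$ is non-empty.

1. Let $r:=\lceil|\mathcal H|/(m+1)\rceil$. Define $Q_j(x)$ as the $r$-th largest of the numbers $\ell_j(x)$, $\ell\in\mathcal H$, counted with multiplicity.
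2. Find $x\in X$ with $x=T(x,Q(x))$, and set $y:=Q(x)$.
3. Evaluate at $x$ to obtain $v$. If $\|v-y\|\le\tau$, return $(x,y)$.
4. If $v_j<y_j$ for some $j$, choose one such $j$ and delete every $\ell$ with $\ell_j(x)\ge y_j$.
5. Otherwise $y\le v$. Delete every $\ell$ with $\ell(x)\le y$.

The next lemma shows that both deletion rules make progress.

**Lemma 2.1.** *Algorithm 1 is well defined and makes at most $1+(m+1)\ln|\mathcal H_0|$ evaluations.*

*Proof.* An order statistic of finitely many continuous functions is continuous. Hence $x\mapsto T(x,Q(x))$ is a continuous self-map of $X$, and Brouwer's theorem provides the point in Step 2.

Let $N=|\mathcal H|$. Step 4 deletes at least $r\ge N/(m+1)$ maps. A map that survives Step 5 satisfies $\ell_j(x)>y_j$ for some $j$. For each $j$ at most $r-1$ maps do so. Thus at most $m(r-1)<mN/(m+1)$ maps survive Step 5.

In both cases the size of the list is multiplied by at most $e^{-1/(m+1)}$. If a $k$-th iteration takes place, then $1\le|\mathcal H_0|e^{-(k-1)/(m+1)}$. □

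The following property needs no assumption on $g$.

**Theorem 2.1.** *Let $\ell\in\mathcal H_0$ satisfy $\ell(x)\le v$ at every iteration. If Algorithm 1 does not return a pair, then at some iteration*
$$(x,y)\in\Gamma\quad\text{and}\quad \ell(x)\le y\le v. \tag{5}$$

*Proof.* By Lemma 2.1 the list becomes empty, so $\ell$ is deleted. Step 4 cannot delete it, since there $\ell_j(x)\le v_j<y_j$. Hence Step 5 deletes it, which gives (5). □

It therefore suffices to find a short list containing a minorant of $g$ for which (5) forces $\|v-y\|\le\tau$. As an illustration, we recover the bound of [7].

**Example 2.1.** Let $X=Y=[-1,1]^n$, $T(x,y)=y$ and $0<\gamma,\tau\le1$. Let $g$ be a $(1-\gamma)$-contraction with fixed point $x^*$, evaluated exactly. Put $\delta=\gamma\tau/8$. For $p$ in a grid of mesh at most $\delta$, list the maps
$$\ell^p(x)=\Pi_Y\big(p-((1-\gamma)\|x-p\|+2\delta)\mathbf e\big).$$
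If $\|p-x^*\|\le\delta$, then $\ell^p\le g$. Since $x=y$, (5) gives $\|x-x^*\|\le(1-\gamma)\|x-x^*\|+4\delta$. Hence $\|g(x)-x\|\le8\delta/\gamma=\tau$. So the algorithm returns a pair after $O(n^2\log(2/(\gamma\tau)))$ evaluations.

## 3 Fixed-Point Problems with Convex Terms

In Example 2.1 the minorants come from a known norm. We now obtain them from convexity.

### 3.1 Stable Linearizations

**Assumption 3.1.** The map $g:X\to Y$ has convex components. For each $j$ and each $u\in X$, there is a vector $a_j(u)$ with $\|a_j(u)\|_1\le1$ and
$$g_j(x)\ge g_j(u)+a_j(u)^T(x-u)\qquad\forall x\in X.$$

These subgradients are fixed for the analysis and are not given to the algorithm. The assumption implies that $g$ is 1-Lipschitz, so (4) has a solution by Brouwer's theorem. Let $\mathcal A$ be the set of $m\times n$ matrices whose $j$-th row lies in $\operatorname{conv}\{a_j(u)^T\mid u\in X\}$ for every $j$.

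**Definition 3.1.** *Problem (4) has $\mu$-stable linearizations if, for all $A\in\mathcal A$ and all $(x,y),(x',y')\in\Gamma$,*
$$\mu\|x-x'\|\le\|(y-y')-A(x-x')\|. \tag{6}$$

In other words, each problem $x=T(x,Ax+c)$ has at most one solution, and this solution is $1/\mu$-Lipschitz in $c$.

Fix a solution $x^*$ of (4), and let $\ell^*$ be the tangent map
$$\ell^*_j(x):=g_j(x^*)+a_j(x^*)^T(x-x^*).$$

**Lemma 3.1.** *Suppose that Assumption 3.1 and (6) hold. Let $(x,y)\in\Gamma$, and let $\bar y\in\mathbb R^m$ satisfy $\ell^*(x)\le\bar y\le g(x)$. Then $\mu\|x-x^*\|\le\|y-\bar y\|$.*

*Proof.* Put $d=x-x^*$. The hypothesis on $\bar y$ and the subgradient inequality at $x$ give
$$a_j(x^*)^Td\ \le\ \bar y_j-g_j(x^*)\ \le\ g_j(x)-g_j(x^*)\ \le\ a_j(x)^Td.$$
Thus $\bar y_j-g_j(x^*)=a^Td$ for some $a$ on the segment from $a_j(x^*)$ to $a_j(x)$. Doing this for each $j$ yields $A\in\mathcal A$ with $\bar y-g(x^*)=Ad$. Now apply (6) to $(x,y)$ and $(x^*,g(x^*))$. □

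### 3.2 A Polynomial Bound

**Theorem 3.1.** *Let $0<\mu,\epsilon\le1$ be given. Suppose that Assumption 3.1 holds and that (4) has $\mu$-stable linearizations. Then (4) has a unique solution $x^*$. For a list $\mathcal H_0$ and a tolerance $\tau$ that do not depend on $g$, Algorithm 1 returns $(x,y)\in\Gamma$ with*
$$\|y-g(x)\|\le\mu\epsilon\quad\text{and}\quad\|x-x^*\|\le\epsilon$$
*after at most*
$$1+m(m+1)(n+1)\ln\frac{98(n+1)}{\mu^2\epsilon}$$
*evaluations. Each evaluation may have an error $\|v-g(x)\|\le\delta:=\mu^2\epsilon/14$.*

*Proof.* Uniqueness follows from Lemma 3.1 with $y=\bar y=g(x)$.

Put $\tau=\mu\epsilon/2$ and $h=\delta/(n+1)$. Let $\mathcal H_0$ list the maps $\Pi_Y\circ\ell$, where $\ell:\mathbb R^n\to\mathbb R^m$ is affine with all its $m(n+1)$ coefficients in $h\mathbb Z\cap[-3,3]$. Then $|\mathcal H_0|\le(7/h)^{m(n+1)}$, and Lemma 2.1 gives the stated count.

If the algorithm returns $(x,y)$, then $\|y-g(x)\|\le\tau+\delta\le\mu\epsilon$. Lemma 3.1 with $\bar y=g(x)$ gives $\|x-x^*\|\le\epsilon$.

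It remains to prove that a pair is returned. The coefficients of $\ell^*$ lie in $[-2,2]$. Round those of $\ell^*-\frac32\delta\mathbf e$ to the nearest multiples of $h$. This changes the values on $X$ by at most $(n+1)h/2=\delta/2$. The resulting map $\hat\ell$ therefore satisfies
$$\ell^*-2\delta\mathbf e\le\hat\ell\le\ell^*-\delta\mathbf e\le g-\delta\mathbf e\quad\text{on }X.$$
At every iteration $\hat\ell(x)\le v$ and $v\in Y$, so $\hat\ell(x)\le\Pi_Y(\hat\ell(x))\le v$.

Assume that no pair is returned. Theorem 2.1, applied to $\Pi_Y\circ\hat\ell\in\mathcal H_0$, gives an iteration with
$$\ell^*(x)-2\delta\mathbf e\le y\le v\le g(x)+\delta\mathbf e. \tag{7}$$
Let $\bar y$ be the projection of $y$ on the box $[\ell^*(x),g(x)]$. Then $\|y-\bar y\|\le2\delta$, and Lemma 3.1 gives $\|x-x^*\|\le2\delta/\mu$. The maps $g$ and $\ell^*$ are 1-Lipschitz and agree at $x^*$. Hence (7) implies
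$$\|v-y\|\le3\delta+2\|x-x^*\|\le7\delta/\mu=\tau.$$
So Step 3 returns a pair at this iteration, a contradiction. □

The map $T$ is only assumed continuous. Thus the theorem also covers variational inequalities on compact convex sets with a non-linear known part, provided that (6) holds.

## 4 DC Complementarity Problems

We now derive (6) from the $P_0$ property. Recall that a $P_0$ (resp. P) matrix is one whose principal minors are all non-negative (resp. positive).

### 4.1 A Stability Estimate

**Lemma 4.1.** *Let $0<\eta\le1$ and $\rho\ge0$. Let $J\in\mathbb R^{n\times n}$ satisfy $\|J\|\le3$, and suppose that its principal minors of order $k$ are at least $\eta^k$ for every $k$. If $d_i(Jd)_i\le\rho|d_i|$ for all $i$, then*
$$\|d\|\le n(3/\eta)^n\rho.$$

*Proof.* Let $S$ be the support of $d$, which we may assume non-empty. For $i\in S$, put
$$D_i=\frac{\rho|d_i|-d_i(Jd)_i}{d_i^2}\ge0,$$
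and let $D=\operatorname{diag}(D_i)$. Then $(J_{SS}+D)d_S=\rho\operatorname{sign}(d_S)$. So the matrix $N=(I+D)^{-1}(J_{SS}+D)$ satisfies $\|Nd_S\|\le\rho$ and $\|N\|\le3$. Expanding in principal minors gives
$$\det N=\frac{\sum_{S'\subset S}\det J_{S'S'}\prod_{i\in S\setminus S'}D_i}{\prod_{i\in S}(1+D_i)}\ \ge\ \prod_{i\in S}\frac{\eta+D_i}{1+D_i}\ \ge\ \eta^n.$$
By Hadamard's inequality, the cofactors of $N$ are at most $3^n$ in absolute value. Hence $\|N^{-1}\|\le n(3/\eta)^n$. □

The same expansion shows that, if $J$ is a $P_0$ matrix, then the principal minors of order $k$ of $J+\eta I$ are at least $\eta^k$.

### 4.2 The General DC Problem

Let $X=[0,1]^n$ and let $F$ be given by (3). We call $F$ *normalized* if $\|M\|\le1$, $\|B\|\le1$ and $g$ satisfies Assumption 3.1. Other boxes and known Lipschitz constants reduce to this case by shifting and scaling, and they only affect the logarithms below. The linearizations of $F$ are the matrices $M+BA$, where row $j$ of $A$ is $a_j(u^j)^T$ and $u^1,\dots,u^m\in X$ are arbitrary.

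**Theorem 4.1.** *Let $F$ be normalized and let $0<\epsilon\le1$.*

*(i) If every linearization is a $P_0$ matrix, then an $\epsilon$-solution is found deterministically with*
$$O\big(m^2n^2\log(2/\epsilon)\big)$$
*evaluations of $g$.*

*(ii) Suppose that, for a known $\eta\in(0,1]$ and every $k$, the principal minors of order $k$ of every linearization are at least $\eta^k$. Then the box problem has a unique solution. An $\epsilon$-solution within distance $\epsilon$ of it is found with*
$$O\big(m^2n\,(n\log(3/\eta)+\log(1/\epsilon))\big)$$
*evaluations of $g$.*

*The implied constants are absolute.*

*Proof.* We first prove (ii), under the weaker bound $\|M\|\le2$.

Changing one row of $A$ changes $M+BA$ by a rank-one matrix with a fixed left factor. Hence each principal minor of $M+BA$ is affine in each row of $A$ separately. The lower bounds on the minors therefore hold for all $A\in\mathcal A$. Also, $\|M+BA\|\le3$.

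Define $T(x,y)=\Pi_X(x-Mx-q-By)$, so that (4) is the box problem. With $w=Mx+q+By$, the condition $(x,y)\in\Gamma$ reads
$$x_i>0\Rightarrow w_i\le0,\qquad x_i<1\Rightarrow w_i\ge0. \tag{8}$$
Take two pairs $(x,y),(x',y')\in\Gamma$, with vectors $w,w'$, and take $A\in\mathcal A$. Put $d=x-x'$ and $r=y-y'-Ad$. By (8), $d_i(w_i-w_i')\le0$ for all $i$. Since $w-w'=(M+BA)d+Br$, we obtain
$$d_i\big((M+BA)d\big)_i\le\|r\|\,|d_i|\qquad\forall i. \tag{9}$$
Lemma 4.1 now gives (6) with $\mu=(\eta/3)^n/n$.

Theorem 3.1 yields uniqueness, the evaluation count, and a pair $(x,y)\in\Gamma$ with $\|x-x^*\|\le\epsilon$ and $\|y-g(x)\|\le\epsilon$. Then $\|F(x)-w\|\le\epsilon$, and (8) implies (2).

To prove (i), set $\eta=\epsilon/2$. The map $F(x)+\eta x$ satisfies the hypothesis on minors in (ii), and $\|M+\eta I\|\le2$. Compute an $\epsilon/2$-solution for this map. Since $\|\eta x\|\le\epsilon/2$, it is an $\epsilon$-solution for $F$. The count is $O(m^2n^2\log(6/\epsilon))$. □

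For a DC decomposition $F=g-h$ with $n$ components, as in [18], the theorem applies to $F/2$ with $m=2n$. The hypothesis is then that the matrices with rows $\nabla g_i(u^i)^T-\nabla h_i(v^i)^T$ are $P_0$, with subgradients in the non-smooth case. For a single smooth convex term, the hypothesis says only that the Jacobians of $F$ are $P_0$.

### 4.3 The Concave NCP

Taking $M=0$, $q=0$, $B=-I$ and $g=-F$ gives the following result.

**Corollary 4.1.** *Let $F:[0,1]^n\to[-1,1]^n$ have concave components, with a supergradient of $\ell_1$ norm at most one selected at each point. Suppose that every matrix whose $i$-th row is a selected supergradient of $F_i$, for each $i$, is a $P_0$ matrix. Then, for $0<\epsilon\le1$, an $\epsilon$-solution is found with $O(n^4\log(2/\epsilon))$ evaluations of $F$.*

The hypothesis on the rows holds, for instance, when the Jacobians lie in an interval matrix all of whose members are $P_0$. It also holds for
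$$F_i(x)=\min_{(a,c)\in\mathcal U_i}(a^Tx+c), \tag{10}$$
with compact sets $\mathcal U_i$, if all representative matrices are $P_0$. A representative matrix takes its $i$-th row $a^T$ from $\mathcal U_i$. For finite sets, (10) defines the vertical LCP of Cottle and Dantzig [10].

**Corollary 4.2.** *Let $F$ be given by (10), where the sets $\mathcal U_i$ are unknown, non-empty, and consist of integer vectors with entries bounded in absolute value by a known integer $U\ge1$. If all representative matrices are P matrices, then the exact solution of (1) is found with $O(n^4\log(2nU))$ evaluations of $F$.*

*Proof.* A vertical LCP whose representative matrices are all P matrices has a solution $x^*$ [10]. Put $W=(n+1)U$ and $R=W^n$. The positive coordinates of any solution solve an integer linear system whose matrix is a principal submatrix of a representative matrix. By Cramer's rule, they are fractions with numerators and denominators at most $R$.

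The map $x\mapsto F(Rx)/(RW)$ is normalized on $[0,1]^n$, and $x^*/R$ solves its box problem. The principal minors of order $k$ of its linearizations are positive integers divided by $W^k$. Apply Theorem 4.1(ii) with $\eta=1/W$ and $\epsilon=1/(3R^3)$. This shows that $x^*$ is unique and gives each of its coordinates within $1/(3R^2)$. Distinct fractions with denominators at most $R$ differ by at least $1/R^2$, so $x^*$ is determined. □

### 4.4 Compositions of Convex Terms

The convex terms may also take one another as arguments. Let $Z=[0,1]^n\times Y$, and let $g:Z\to Y$ satisfy Assumption 3.1 on $Z$. Suppose that $g_j(x,u)$ depends only on $x,u_1,\dots,u_{j-1}$, and that its selected subgradients vanish in the other coordinates. The equations $u_j=g_j(x,u)$ define $u(x)$ recursively. Consider
$$F(x)=Mx+q+Bu(x),\qquad\|M\|\le1,\quad\|B\|\le1. \tag{11}$$
Write a matrix of subgradients as $A=(A_x\ \ A_u)$, where $A_u$ is strictly lower triangular. By the chain rule, the corresponding linearization is $M+B(I-A_u)^{-1}A_x$. Again each term is linearized at its own point of $Z$.

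**Theorem 4.2.** *If all linearizations of (11) are $P_0$ matrices, then, for $0<\epsilon\le1$, an $\epsilon$-solution is found with*
$$O\big(m^2(n+m)(n\log(2/\epsilon)+\log(2m))\big)$$
*evaluations of $g$.*

*Proof.* Put $C=(I-A_u)^{-1}A_x$. Since $\det(I-A_u)=1$, the principal minor of $M+BC$ on a set $S$ equals
$$\det\begin{pmatrix}M_{SS}&B_{S\cdot}\\-(A_x)_{\cdot S}&I-A_u\end{pmatrix}.$$
This is affine in each row of $A$, so $M+BC$ is a $P_0$ matrix for all $A\in\mathcal A$. Induction on the rows in $C=A_x+A_uC$ gives $\|C\|\le1$. The finite Neumann series gives $\|(I-A_u)^{-1}\|\le m$.

Set $\eta=\epsilon/2$ and $\beta=n(3/\eta)^n$, and define
$$T((x,u),y)=\big(\Pi_{[0,1]^n}(x-(M+\eta I)x-q-Bu),\ y\big).$$
On $\Gamma$ we have $u=y$. For two elements of $\Gamma$, denote differences by $\Delta$ and put $r=\Delta y-A_x\Delta x-A_u\Delta u$. Then $\Delta u=C\Delta x+(I-A_u)^{-1}r$. The argument leading to (9), followed by Lemma 4.1 for $M+\eta I+BC$, gives $\|\Delta x\|\le\beta m\|r\|$. Therefore $\|\Delta u\|\le2\beta m\|r\|$, and (6) holds with $\mu=1/(2\beta m)$.

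Apply Theorem 3.1 in dimension $n+m$ with accuracy $\epsilon/2$. It gives the stated count and a point with $\|u-g(x,u)\|\le\mu\epsilon/2$. By induction on $j$, we have $|u_j-u_j(x)|\le j\mu\epsilon/2\le\epsilon/2$. The vector $w=(M+\eta I)x+q+Bu$ satisfies (8), and $\|F(x)-w\|\le\epsilon$. This proves (2). □

## 5 The Work Between Evaluations

The list in Algorithm 1 is exponentially long. We now show that it need not be stored if a solver for the general LCP is available. We use three published facts.

- Solvability of the general LCP is NP-complete [8]. An oracle for it is thus an NP oracle.
- With an NP oracle, one can sample exactly uniformly, in expected polynomial time, from a non-empty set of bit strings of polynomial length whose membership is testable in polynomial time [4].
- For any distribution on $\mathbb R^k$, a number of independent samples polynomial in $k$, $1/\alpha$ and $1/p$ gives the probabilities of all open and closed halfspaces within $\alpha$, except with probability $p$ [19].

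**Theorem 5.1.** *In Theorem 4.1(i), let $M,q,B,\epsilon$ be rational. Suppose that $g$ can be evaluated to a requested number of bits. There is a randomized algorithm, with oracles for $g$ and for the general LCP, that returns an $\epsilon$-solution in expected time polynomial in the encoding length of $M,q,B,\epsilon$.*

*Proof.* Keep $T$, $\mathcal H_0$, $\delta$ and $\tau$ from the proofs of Theorems 3.1 and 4.1. Members of $\mathcal H_0$ are encoded by their coefficients, which take polynomially many bits. Membership in the current list is tested by checking the previous deletion rules. So we can sample uniformly from this list.

Replace Step 1 as follows. Draw $s$ independent members, with $s$ a multiple of $4m$. Let $Q_j(x)$ be the $s/(4m)$-th largest of their $j$-th components at $x$.

To perform Step 2, fix the order of the sampled values for each $j$ and the active case of each projection. The equations $x=T(x,y)$, $y=Q(x)$ then define a rational polyhedron. Its encoding length is polynomial, with a bound independent of the iteration number. By Brouwer's theorem, some such polyhedron is non-empty. The NP oracle finds one by fixing the choices one bit at a time, and linear programming finds a rational point in it.

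The proof of Theorem 3.1 shows that any returned pair is correct, and that $\Pi_Y\circ\hat\ell$ cannot be deleted before a pair is returned. These arguments use only $(x,y)\in\Gamma$, so they remain valid. In particular, the list is never empty.

For fixed $j$, $x$ and $t$, each of the conditions $\ell_j(x)\ge t$ and $\ell_j(x)>t$ is either trivial or a halfspace condition on $n+1$ coefficients. Hence, for a polynomial $s$, with probability at least $1/2$ all their sample frequencies are within $1/(8m)$ of their frequencies in the list. Call the iteration good in this case.

In a good iteration, Step 4 deletes a fraction at least $1/(4m)-1/(8m)=1/(8m)$. Step 5 retains a fraction at most $m\cdot3/(8m)=3/8$. So there are at most $1+8m\ln|\mathcal H_0|$ good iterations, and the expected total number of iterations is at most twice this number. □

## 6 The Role of the Hypothesis

### 6.1 Linearizations at a Single Point

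One may ask whether concavity and P-matrix Jacobians, as used in [18], would be enough. The next result shows that, under this pointwise hypothesis on a box, concavity is no restriction on the problem. Box problems on other boxes are defined as in (2).

**Proposition 6.1.** *Let $H$ be twice continuously differentiable on $[0,1]^n$, with P-matrix Jacobians. On $[0,1]^n\times[0,3]^n$, define*
$$G(u,v)=\Lambda(u+v-2\mathbf e)-\tfrac\gamma2\|u\|_2^2\,\mathbf e,\qquad F(u,v)=\big(G(u,v)+H(u),\ G(u,v)\big),$$
*where $\gamma$ bounds the spectral norms of the Hessians of all $H_i$. For large $\Lambda$, the map $F$ is concave and has P-matrix Jacobians. Moreover, the solutions of its box problem project exactly onto those of the box problem for $H$.*

*Proof.* Concavity follows from the choice of $\gamma$. Let $\Lambda>\gamma n/2$. Then $G_j<0$ when $v_j=0$, and $G_j>0$ when $v_j=3$. So the conditions on $v$ are equivalent to $G(u,v)=0$, which has exactly one solution $v$ in the box for each $u$. The remaining conditions are those of the box problem for $H$.

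Consider a principal submatrix of the Jacobian of $F$. Let $S$ be the set of $j$ for which both $u_j$ and $v_j$ are present. For $j\in S$, subtract row $v_j$ from row $u_j$, and then column $v_j$ from column $u_j$. Listing the variables $u_j$, $j\in S$, first gives
$$\begin{pmatrix}\nabla H(u)_{SS}&O(1)\\O(1)&\Lambda I+O(1)\end{pmatrix},$$
with bounds independent of $\Lambda$ and of the point. After the lower rows are divided by $\Lambda$, the determinant tends uniformly to $\det\nabla H(u)_{SS}$, read as $1$ if $S$ is empty. This limit is bounded below by a positive constant on the box. □

### 6.2 The Linearizations Cannot Be Learned

Another approach to Corollary 4.1 would be to learn the geometry first, and then use it as [7] uses the norm. Call sets $E_1,\dots,E_n$ an *enclosure* of $F$ if $E_i$ contains all gradients of $F_i$, and every matrix with its $i$-th row in $E_i$ for each $i$ is a $P_0$ matrix. The following example shows that finding an enclosure can be exponentially harder than solving the problem.

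**Example 6.1.** Let $k\ge8$ and $n=k+2$. Choose $\mathcal C\subset\{\pm1\}^k$ such that distinct members differ in at least $k/4$ positions. A greedy choice and Hoeffding's inequality give $|\mathcal C|\ge e^{k/8}$. For each partition of $\mathcal C$ into non-empty sets $\mathcal C_1,\mathcal C_2$, put
$$h_p(z)=\frac3{5k}\max_{c\in\mathcal C_p}c^T(z-\tfrac12\mathbf e),\qquad p=1,2.$$
On the unit box, with variables $(z,w,t)\in\mathbb R^k\times\mathbb R\times\mathbb R$, define the concave map
$$F_i=z_i-|t-\tfrac12|\quad(i\le k),\qquad F_{k+1}=w-h_1(z),\qquad F_{k+2}=t-w-h_2(z).$$

A linearization is specified by the slopes $s\in\{\pm1\}^k$ of the absolute values and by members $c^p\in\mathcal C_p$. Its principal minors that omit $t$ equal $1$. Let $S$ index the variables $z_i$ that are present. The minors that include $t$ equal
$$1-\frac3{5k}\sum_{i\in S}s_ic^2_i\qquad\text{or}\qquad1-\frac3{5k}\sum_{i\in S}s_i(c^1_i+c^2_i),$$
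according as $w$ is absent or present. Since $\|c^1+c^2\|_1\le3k/2$, they are all at least $1/10$. So Corollary 4.1 applies to $F/3$.

For two different partitions, some $c$ lies in the first part of one and in the second part of the other. A common enclosure would allow $s=c^1=c^2=c$, which gives the determinant $-1/5$. Thus no two of these $2^{|\mathcal C|}-2$ maps share an enclosure.

At a given point, the value of $F$ is determined by two maximizers in $\mathcal C$. So an evaluation has at most $|\mathcal C|^2$ possible outcomes. A deterministic algorithm that always outputs an enclosure therefore needs, in the worst case, at least $(|\mathcal C|-1)/(2\log_2|\mathcal C|)=2^{\Omega(n)}$ evaluations.

## 7 Conclusion

We have shown that a DC complementarity problem on a box, with Lipschitz convex terms and $P_0$ linearizations, is solved to accuracy $\epsilon$ by a number of evaluations polynomial in $n$, $m$ and $\log(1/\epsilon)$. Convexity supplies a minorant that is exact at a solution and has a short description. After regularization, the $P_0$ property forces any solution of a model lying between this minorant and the true terms to be close to that solution.

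Two questions remain open. The first is whether the oracle in Theorem 5.1 can be replaced by one for the P-matrix LCP. The second is whether a polynomial bound holds for non-convex Lipschitz terms whose linearizations are stable but unknown.
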